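# The Cost of Protecting Tests of Mutually Exclusive Hypotheses Against Misspecified Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of $n$ mutually exclusive hypotheses about normal means is asked to have good power under a common correlation $\rho$, while keeping its false positive probability below $\alpha$ for every correlation matrix. The smallest signal that can be correctly located with a fixed probability is shown to have square asymptotic to
$$2\max\Big\{(1-\rho)\log\frac n\alpha,\ \ \min\Big(1-\rho,\frac12\Big)\log n+\log\frac1\alpha\Big\}$$
whenever this quantity diverges. For $\rho\ge1/2$ the signal size is determined to within an additive constant, for all $n$ and $\alpha$. When $(1-\rho)\log n\to\kappa\in(0,\infty)$, retaining the known-covariance threshold requires a positive worst-case false positive probability, whose smallest value is asymptotic to $2/\sqrt{\pi\kappa}$ for large $\kappa$.

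## 1 Introduction

Dependence among test statistics can make a multiplicity correction far less costly. Chang and Berger [6] studied this in the model
$$X_j=\theta_j+\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_j,\qquad j=1,\dots,n,\tag{1}$$
where $Z,Z_1,\dots,Z_n$ are independent standard normal variables and at most one of the $n$ channels has a signal $\theta_j\ne0$. They found two favorable properties of a Bayesian test with an $N(0,\tau^2)$ prior on the signal. Its false positive probability (FPP) decays like $n^{-(1-\rho)/\tau^2}$, up to a logarithmic factor. Also, for $n>2$, it locates any fixed signal with probability tending to one as $\rho\to1$.

Both properties are computed with the covariance in (1) taken as exactly known. The Bonferroni and Šidák [14] corrections need no such knowledge, but they give up the gain from dependence. We ask how far the error guarantee in [6] can be strengthened. Power is still evaluated under (1), and the procedure may use $\rho$, but the FPP must now be at most $\alpha$ for *every* correlation matrix.

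The gain from a known covariance is well understood. Hall and Jin [9] treat decaying correlations, and Kotekal and Gao [10] obtain the minimax detection rates in (1), with squared radius of order $(1-\rho)\log n$ for one signal. Carpentier et al. [5] allow $\rho$ to be unknown within the equicorrelated family. Error control under arbitrary Gaussian correlation is studied in, for example, [13]. Gaps between the leading observations are used to adapt to the effective number of tests in [1], [8] and [15]. We know of no earlier determination of the best power in (1) that is compatible with a given worst-case level.

For large $n$ and known covariance, the squared signal needed is about $2(1-\rho)\log n+2(1-\rho)\log(1/\alpha)$. We show that, for $\rho\ge1/2$, the worst-case requirement changes this to
$$2(1-\rho)\log n+2\log(1/\alpha).$$
The discount on the number of tests survives in full, and the discount on the significance level is lost entirely. For $\rho<1/2$ the answer has a different form, because the data can then be used to check the model. In particular, for fixed $\rho$, the level $n^{-\gamma}$ with $\gamma>0$ can be guaranteed at no first-order cost if and only if $\rho(1+\gamma)\le1/2$.

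Section 2 sets up the problem and Section 3 proves the lower bound. Section 4 gives procedures that attain it. Section 5 treats correlations tending to one, where a fixed level already has a cost. Standard facts and two technical lemmas are in the Appendix.

## 2 Worst-Case Multiplicity Control

Throughout, $n\ge2$, $\rho\in[0,1)$ and $\alpha\in(0,1)$. Write
$$\sigma^2=1-\rho,\qquad \ell=\log n,\qquad L=\log(1/\alpha),\qquad R_j=X_j-\bar X,\qquad S=\frac1n\sum_jR_j^2 .$$
Let $\Sigma_\rho$ be the covariance matrix in (1), $P_{\theta,\Sigma}$ the law $N(\theta,\Sigma)$, $\phi$ the standard normal density and $\bar\Phi$ its upper tail.

**Definition 2.1.** A *procedure* is a measurable map $\delta:\mathbb R^n\to\{0,1,\dots,n\}$, which may depend on $\rho$ and $\alpha$. The value $i\geq1$ names channel $i$, and $0$ accepts the null model. Its worst-case FPP and its power are
$$\mathrm{FPP}^*(\delta)=\sup_\Sigma P_{0,\Sigma}(\delta\ne0),\qquad \mathrm{Pow}(\delta,t)=\frac1{2n}\sum_{i=1}^n\sum_\pm P_{\pm te_i,\Sigma_\rho}(\delta=i),$$
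where the supremum is over all $n\times n$ correlation matrices and $e_i$ is the $i$th coordinate vector.

**Definition 2.2.** Fix $\beta\in(0,1)$. The threshold $t^*$ is the infimum of those $t\ge0$ for which some procedure with $\mathrm{FPP}^*(\delta)\le\alpha$ has $\mathrm{Pow}(\delta,t')\ge\beta$ for all $t'\ge t$. The known-covariance threshold $t^\circ$ is defined in the same way, requiring only $P_{0,\Sigma_\rho}(\delta\ne0)\le\alpha$.

Clearly $t^*\ge t^\circ$. The symbol $C_\beta$ denotes a constant depending only on $\beta$, which may change from line to line. The following benchmark is standard.

**Lemma 2.3.** *We have $t^\circ\ge\sigma\{\sqrt{2(\ell+L)}-C_\beta\}$. Along any sequence of $(n,\rho,\alpha)$ with $n\to\infty$, $t^\circ\sim\sigma\sqrt{2(\ell+L)}$.*

*Proof.* Put $Y_i=(X_i-\sqrt\rho Z)/\sigma$. The likelihood ratio of $\theta=\pm te_i$ to $\theta=0$, based on $(Z,X)$, is at most $e^{Y_i^2/2}$. Splitting on whether $|Y_i|\le t/\sigma+u$, and averaging over $i$, gives
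$$\mathrm{Pow}(\delta,t)\le2\bar\Phi(u)+\frac\alpha n\,e^{(t/\sigma+u)^2/2}.$$
The lower bound follows on taking $2\bar\Phi(u)=\beta/2$.

For the upper bound, name the channel with the largest $|R_j|$ if this value exceeds $\sigma\sqrt{2(\ell+L)}$. By Fact 7.1 and a union bound, the FPP under $\Sigma_\rho$ is at most $\alpha$. With a signal of size $t$ in channel $i$,
$$|R_i|=t(1-1/n)+O_P(\sigma),\qquad \max_{j\ne i}|R_j|\le t/n+\sigma\sqrt{2\ell}+O_P(\sigma).$$
Hence, for each $\zeta>0$, the power tends to one uniformly in $t\ge(1+\zeta)\sigma\sqrt{2(\ell+L)}$. ∎

## 3 A Lower Bound

Define
$$D_0=\sigma^2(\ell+L),\qquad D_1=\min(\sigma^2,\tfrac12)\,\ell+L,\qquad D=\max(D_0,D_1).\tag{2}$$
Suppose that $k$ channels are unaffected by the common noise $Z$. One of them then imitates a signal of size $t$ with probability roughly $ke^{-t^2/2}$. The proof below shows that nearly $n^{\min(\sigma^2,1/2)}$ such channels can be present without being noticed.

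**Theorem 3.1.** *For all $n$, $\rho$ and $\alpha$, we have $t^*\ge\sqrt{2D}-C_\beta$.*

*Proof.* By Lemma 2.3 it suffices to prove the bound with $D_1$ in place of $D$. Suppose that $\mathrm{FPP}^*(\delta)\le\alpha$ and that $\mathrm{Pow}(\delta,\cdot)\ge\beta$ on $[t,t+1]$. Choose $u$ with $2\bar\Phi(u)=\beta/4$.

*Step 1: a mixture of null models.* Alter each channel independently with probability $\eta$. Put $X_j=Z_j$ in the altered channels and $X_j=\sqrt\rho Z+\sigma Z_j$ in the others. Given the altered set, $X$ is a centered normal vector with unit variances. Given $Z=z$, the $X_j$ are independent with density
$$g_z=(1-\eta)f_z+\eta\phi,$$
where $f_z$ is the $N(\sqrt\rho z,\sigma^2)$ density. Counting only those false positives that name an altered channel,
$$\alpha\ge\eta\sum_{i=1}^n E\int 1\{\delta(x)=i\}\,\phi(x_i)\prod_{j\ne i}g_Z(x_j)\,dx .\tag{3}$$

*Step 2: the altered channels are hidden.* Set
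$$\epsilon=(1+D_1)^{-1/2},\qquad \nu=(1-\epsilon)\min(\sigma^2,\tfrac12),\qquad s=\frac{\nu}{1-\nu}\in[0,1].$$
For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min(|y|,y^2)\le|y|^{1+s}$. Taking $y=\eta(\phi/f_z-1)$ gives
$$\int(\sqrt{g_z}-\sqrt{f_z})^2\le\eta^{1+s}\Big(1+\int\phi^{1+s}f_z^{-s}\Big).$$
Let $\mu=\sqrt\rho z$. We have $s/\sigma^2\le(1+s)(1-\epsilon)$ and
$$x^2-(1-\epsilon)(x-\mu)^2=\epsilon\Big(x+\frac{1-\epsilon}\epsilon\mu\Big)^2-\frac{1-\epsilon}\epsilon\mu^2 .$$
Therefore $\int\phi^{1+s}f_z^{-s}\le\epsilon^{-1/2}e^{z^2/\epsilon}$. Since $2\epsilon^{-1/2}\le e^{1/\epsilon}$, the squared Hellinger distance is at most $\eta^{1+s}e^{(z^2+1)/\epsilon}$.

Now take
$$\eta=c\,n^{\nu-1},\qquad c=(\beta/4)^2e^{-(u^2+1)/\epsilon}.$$
Because $(1-\nu)(1+s)=1$, we have $n\eta^{1+s}\le c$. By Fact 7.5, the total variation distance $d_z$ between $f_z^{\otimes(n-1)}$ and $g_z^{\otimes(n-1)}$ is at most $\beta/4$ for $|z|\le u$. Hence $Ed_Z\le\beta/2$.

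*Step 3: comparison with a signal.* In model (1), let $\theta_i$ be uniform on $\{t\le|\theta_i|\le t+1\}$. Given $Z$, the variable $X_i$ has density at most $1/2$, and is independent of the other channels, which have density $f_Z$. With $x_0=t+1+u$, we obtain
$$P(\delta=i)\le2\bar\Phi(u)+Ed_Z+\frac1{2\phi(x_0)}E\int1\{\delta(x)=i\}\,\phi(x_i)\prod_{j\ne i}g_Z(x_j)\,dx .$$
Averaging over $i$ and using (3),
$$\beta\le\frac{3\beta}4+\frac{\alpha}{2n\eta\,\phi(x_0)} .$$
It follows that
$$x_0^2/2\ge L+\log(n\eta)-C_\beta\ge D_1-(u^2+2)\sqrt{1+D_1}-C_\beta .$$
Thus $x_0\ge\sqrt{2D_1}-C_\beta$, and the same bound holds for $t$. ∎

**Remark 3.2.** Step 2 is a finite-sample version of the calculation behind the detection boundary for heteroscedastic mixtures in [4]. All the null models used for lower bounds in this paper are positive definite one-factor models with nonnegative loadings. Asking for protection against that class alone would not lower any of the bounds.

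## 4 Procedures That Attain the Bound

### 4.1 A Ratio Procedure

Let $M_i=\max_{j\ne i}|X_j|$, and name channel $i$ if $\bar\Phi(|X_i|)<\alpha\bar\Phi(M_i)$. This compares the two smallest $p$-values, and it is a known test for independent statistics [8], [15]. We need it only as a tool, and include a short proof of its validity under dependence. The change of variables is the one used for the spacing test in [3].

**Lemma 4.1.** *The ratio procedure has $\mathrm{FPP}^*\le\alpha$, and it shows that*
$$t^*\le\sqrt{2\sigma^2\ell+2L}+C_\beta .$$

*Proof.* Under $P_{0,\Sigma}$, let $F_i(x,y)=P(M_i<y\mid X_i=x)$, defined by normal regression on $X_i$. By Fact 7.2, it is even in $x$ and nonincreasing in $|x|$. Let $x(v)$ solve $2\bar\Phi(x(v))=v$. Then
$$P(\delta=i)=\alpha\int_0^1F_i\big(x(\alpha v),x(v)\big)\,dv\le\alpha\int_0^1F_i\big(x(v),x(v)\big)\,dv=\alpha P(M_i<|X_i|).$$
The last events are disjoint, so the FPP is at most $\alpha$.

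By Fact 7.1, channel $i$ is named whenever $X_i^2>M_i^2+2L$. In model (1), with probability at least $1-3e^{-u^2/2}$, we have
$$|Z|\le u,\qquad \max_j|Z_j|\le\sqrt{2\ell}+u,\qquad |X_i-\theta_i|\le u .$$
On this event, $\sqrt{M_i^2+2L}\le\sqrt{2\sigma^2\ell+2L}+2u$. So channel $i$ is named if $|\theta_i|>\sqrt{2\sigma^2\ell+2L}+3u$. Choose $u$ with $3e^{-u^2/2}=1-\beta$. ∎

This matches Theorem 3.1 for $\rho\ge1/2$. For fixed $0<\rho<1/2$ and polynomially small $\alpha$, the two bounds differ by a constant factor. It is the upper bound that can be improved.

### 4.2 A Procedure That Checks the Model

Let $\varepsilon=\ell/\sqrt n$ and $T=n^{-1}\sum_j\cos R_j$. Consider the goodness-of-fit event
$$\mathcal F=\Big\{|\bar X|\le\ell^{1/4},\quad|S-\sigma^2|\le\varepsilon,\quad|T-e^{-\sigma^2/2}|\le\varepsilon\Big\}.$$
Let $I$ be the first index maximizing $|X_j|$. The procedure $\delta_a$ names $I$ if $|X_I|>\ell$, or if $|X_I|>a$ and $\mathcal F$ occurs. Otherwise it accepts the null model.

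**Theorem 4.2.** *Fix $A>1$. As $n\to\infty$, uniformly in $0\le\rho\le1/2$ and $\sqrt\ell\le a\le A\sqrt\ell$,*
$$\mathrm{FPP}^*(\delta_a)\le n^{o(1)}\Big(n\,e^{-a^2/(2\sigma^2)}+\sqrt n\,e^{-a^2/2}\Big).\tag{4}$$
*If also $a\ge\sigma\sqrt{2\ell}$, then for each $\zeta>0$ the power tends to one uniformly in $t\ge(1+\zeta)a$.*

The first term in (4) is the error under the assumed model. The second says that an arbitrary correlation matrix can add no more than about $\sqrt n$ effective tests of unit variance. A null model may contain many more such channels, but it then pays for them through a proportionately small probability of passing the checks.

*Proof.* Call a probability *negligible* if it is $O(n^{-B})$ for every $B$, uniformly in $\Sigma$ and the other parameters. The right side of (4) is at least a fixed power of $1/n$, so polynomially many negligible terms can be ignored. The null event $\{|X_I|>\ell\}$ is negligible.

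*Step 1: separating the leading factors.* Under $P_{0,\Sigma}$, write $X_j=\langle u_j,\xi\rangle$ with $\xi\sim N(0,I_n)$ and $|u_j|=1$. Then $R_j=\langle r_j,\xi\rangle$, where $r_j=u_j-\bar u$ and $|r_j|\le2$. Choose coordinates in which
$$\frac1n\sum_jr_jr_j'=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\ge\dots\ge\lambda_n\ge0,$$
so that $S=\sum_k\lambda_k\xi_k^2$. With $m=\lceil\ell^2\rceil$, set
$$\mu_j=\sum_{k\le m}r_{jk}\xi_k,\qquad W_j=R_j-\mu_j,\qquad v_j=\mathrm{Var}(W_j),\qquad \Gamma=\frac1n\sum_j(v_j-\sigma^2)^2 .$$
Let $\Lambda^2=\sum_{k>m}\lambda_k^2$. Put $w_k=1$ for $k\le m$ and $w_k=\lambda_k/\Lambda$ for $k>m$, with $0/0=0$. Finally, let
$$U=\frac1n\sum_j\mu_j^2=\sum_{k\le m}\lambda_k\xi_k^2,\qquad V=\sum_kw_k\lambda_k\xi_k^2 .$$
Then $U\le V\le S$. The variable $V$ measures how quickly $S$ moves under a small rescaling of $\xi$.

Two estimates are proved in the Appendix. By Lemma 7.6, outside a negligible event,
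$$\mathcal F\ \text{ implies }\ \Gamma\le\ell^3\max(\varepsilon,V).\tag{5}$$
By Lemma 7.7, for every $j$ and every $d\ge\varepsilon$,
$$P\big(|X_j|>a,\ |S-\sigma^2|\le\varepsilon,\ V>d\big)\le e^3m\,\frac\varepsilon d\,e^{-(a-1)^2/2}+\text{negligible}.\tag{6}$$

*Step 2: the exceptional channels.* Let $d$ range over the grid $\{2^h\varepsilon:h=0,1,\dots,\lfloor\ell\rfloor\}$. Define a nonrandom set $J(d)$ of channels as follows.

- It contains each $j$ for which $r_{jk}^2>\lambda_k/(m^2d)$ for some $k\le m$.
- If $\Gamma\le\ell^3d$, it also contains each $j$ with $v_j>\sigma^2+1/\ell$.

By Markov's inequality there are at most $m^3dn$ channels of the first kind and at most $\ell^5dn$ of the second. Hence, for large $n$,
$$|J(d)|\le\ell^7dn .\tag{7}$$

*Step 3: the union bound.* Suppose that $\mathcal F$ occurs, that (5) holds, and that $|X_j|>a$. Since $V\le S\le2$, there is a smallest grid point $d\ge V$, and it satisfies $\Gamma\le\ell^3d$.

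If $j\notin J(d)$, then $v_j\le\sigma^2+1/\ell$. Moreover $|\mu_j|\le1$, because $\lambda_k\xi_k^2\le V\le d$ for each $k\le m$. Therefore $|W_j|>a-1-\ell^{1/4}$. The probability that this happens for some $j$ with $v_j\le\sigma^2+1/\ell$ is at most
$$n\exp\Big\{-\frac{(a-1-\ell^{1/4})^2}{2(\sigma^2+1/\ell)}\Big\}=n^{1+o(1)}e^{-a^2/(2\sigma^2)} .$$

The case $j\in J(d)$ with $d=\varepsilon$ has probability at most $\ell^7\varepsilon n\,e^{-a^2/2}$, by (7). For a grid point $d\ge2\varepsilon$ we have $V>d/2$. By (6) and (7), the case $j\in J(d)$ then has probability at most
$$\ell^7dn\cdot\frac{2e^3m\varepsilon}d\,e^{-(a-1)^2/2}=n^{1/2+o(1)}e^{-a^2/2},$$
up to negligible terms. Summing over the grid proves (4).

*Step 4: power.* In model (1), with a signal of size $t\ge(1+\zeta)a$ in channel $i$,
$$|X_i|=t+O_P(1),\qquad M_i\le\sigma\sqrt{2\ell}+O_P(1).$$
So $I=i$ and $|X_i|>a$ with probability tending to one. If $t>2\ell$, the same is true of $|X_i|>\ell$. If $t\le2\ell$, use $R_j=\sigma(Z_j-\bar Z)+\theta_i(1\{j=i\}-1/n)$ to obtain
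$$\bar X=O_P(1),\qquad S=\sigma^2+O_P(n^{-1/2}),\qquad T=e^{-\sigma^2/2}+O_P(n^{-1/2}).$$
Thus $P(\mathcal F)\to1$. ∎

### 4.3 The Sharp Threshold

**Theorem 4.3.** *Let $D$ be given by (2).*

1. *For all $n$, all $\alpha$ and all $\rho\ge1/2$,*
$$\Big|t^*-\sqrt{2(1-\rho)\log n+2\log(1/\alpha)}\Big|\le C_\beta .$$
2. *Along any sequence of $(n,\rho,\alpha)$ with $D\to\infty$, we have $(t^*)^2\sim2D$.*

*Proof.* For $\rho\ge1/2$ we have $D=\sigma^2\ell+L$, so part 1 follows from Theorem 3.1 and Lemma 4.1.

In part 2, only the upper bound remains to be proved. Passing to subsequences, we may assume that $\rho<1/2$, and that $L/\ell$ either tends to infinity or is bounded. In the first case Lemma 4.1 suffices, since $D\ge L$.

In the second case $n\to\infty$ and $\ell/2\le D=O(\ell)$. Fix $\zeta>0$ and take $a^2=2(1+\zeta)D$. Since $D\ge D_0$ and $D\ge D_1$,
$$ne^{-a^2/(2\sigma^2)}\le\alpha n^{-\zeta},\qquad\sqrt n\,e^{-a^2/2}\le\alpha n^{-\zeta/2}.$$
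By Theorem 4.2, for large $n$ we have $\mathrm{FPP}^*(\delta_a)\le\alpha$ and $t^*\le(1+\zeta)a$. Let $\zeta\to0$. ∎

Comparison with Lemma 2.3 gives the cost of protection.

**Corollary 4.4.** *Fix $\rho\in[0,1)$ and $\gamma\ge0$, and let $\alpha=n^{-\gamma+o(1)}$. As $n\to\infty$,*
$$\Big(\frac{t^*}{t^\circ}\Big)^2\to\max\Big\{1,\ \frac{\min(1-\rho,1/2)+\gamma}{(1-\rho)(1+\gamma)}\Big\}.$$
*The limit equals $1$ if and only if $\gamma=0$ or $\rho(1+\gamma)\le1/2$.*

**Remark 4.5.** The adaptive procedures in Section 6 of [6] have FPP of order $1/\log n$. Such levels correspond to $\gamma=0$, so for fixed $\rho$ they can be guaranteed for every correlation matrix at no first-order cost. The fixed prior in Section 5 of [6] corresponds to $\gamma=(1-\rho)/\tau^2$. That level can be guaranteed at no first-order cost exactly when $\rho\{1+(1-\rho)/\tau^2\}\le1/2$.

## 5 Correlations Tending to One

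When $\alpha$ is fixed and $(1-\rho)\log n$ is bounded, the constant in Theorem 4.3 is as large as the threshold itself. We then ask which worst-case FPP is needed to keep the known-covariance threshold exactly.

### 5.1 Full Power Against Every Signal

**Theorem 5.1.** *Let $\xi\sim N(0,1)$. For all $n$ and $\rho$, every procedure $\delta$, and $0<\tau<1$,*
$$E\,\mathrm{Pow}(\delta,\tau|\xi|)\le\mathrm{FPP}^*(\delta)+\tau/\pi .$$
*Consequently, along any sequence of models and procedures for which the power tends to one at every fixed $t>0$, we have $\mathrm{FPP}^*\to1$.*

*Proof.* Let $G\sim N(0,\Sigma_\rho)$ be independent of $\xi$. Compare replacing $G_i$ by $G_i+\tau\xi$ with replacing it by $\sqrt{1-\tau^2}\,G_i+\tau\xi$. The first gives the alternative and the second gives a null model with unit variances. Given $G$, their total variation distance is at most
$$\frac{(1-\sqrt{1-\tau^2})|G_i|}{\tau\sqrt{2\pi}}\le\frac{\tau|G_i|}{\sqrt{2\pi}},$$
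whose expectation is $\tau/\pi$. This proves the inequality. The last claim follows from dominated convergence, on letting $\tau\to0$ afterwards. ∎

Thus the full power found in Section 4 of [6] is incompatible with any worst-case level below one, whichever procedure is used.

### 5.2 The Critical Regime

Suppose now that $n\to\infty$ and $(1-\rho)\log n\to\kappa\in(0,\infty)$. Put $b=\sqrt{2\kappa}$. By Lemma 2.3, $t^\circ\to b$ for every fixed $\alpha$ and $\beta$. Let $\alpha^*$ be the infimum of $\limsup_n\mathrm{FPP}^*(\delta_n)$ over all sequences of procedures such that $\mathrm{Pow}(\delta_n,t)\to1$ for every fixed $t>b$.

**Theorem 5.2.** *With $Z\sim N(0,1)$,*
$$0<\sup_{\mu>0}E\Big[\mu\cosh\big(Z\sqrt{\kappa/2}\big)\,e^{-\mu\cosh(Z\sqrt{\kappa/2})}\Big]\le\alpha^*\le\frac2{\sqrt{\pi\kappa}} .$$
*The ratio of the lower bound to the upper bound tends to one as $\kappa\to\infty$.*

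*Proof.* *Step 1: the procedure.* Let $h=\sigma^{1/4}$ and $b_n=\sigma\sqrt{2\ell}+h$, so that $h\to0$ and $b_n\to b$. Name channel $j$ if
$$|R_j|>b_n+h,\qquad\max_{k\ne j}|R_k|\le b_n,\qquad S\le2\sigma^2 .$$
For a fixed signal $t>b$, the estimates in the proof of Lemma 2.3 show that the first two conditions hold with probability tending to one. So does the third, because $t^2/n=o(\sigma^2)$.

*Step 2: its worst-case FPP.* Under $P_{0,\Sigma}$, let $s^2=\mathrm{Var}(\bar X)$ and $\Delta=1-s^2=ES$. As before, $S=\sum_k\lambda_k\xi_k^2$, and here $\sum_k\lambda_k=\Delta$. If $\Delta>\sigma$, then
$$P(S\le2\sigma^2)\le e\,Ee^{-S/(2\sigma^2)}=e\prod_k(1+\lambda_k/\sigma^2)^{-1/2}\le e\sqrt\sigma\to0 .$$
We may therefore assume that $\Delta\le\sigma=h^4$.

Write $R_j=\tilde W_j-c_j\bar X$, with the vector $\tilde W$ independent of $\bar X$, and let $s_j^2=\mathrm{Var}(R_j)$. The condition $\mathrm{Var}(X_j)=1$ becomes
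$$s_j^2=\Delta+2c_js^2.\tag{8}$$
Channels with $s_j=0$ are never named. For the others, let $p_j(x)$ be the $N(0,s_j^2)$ density multiplied by $P(\max_{k\ne j}|R_k|\le b_n\mid R_j=x)$. By Fact 7.2, $p_j$ is even and
$$p_j(x+y)\le e^{-yb_n/s_j^2}p_j(x)\qquad(x\ge b_n,\ y\ge0).\tag{9}$$
Also $P(\delta=j)\le2\int_{b_n+h}^\infty p_j$.

If $s_j^2\le h^2$, then (9) bounds this by $e^{-b_n/h}\cdot2\int_{b_n}^\infty p_j$. The numbers $2\int_{b_n}^\infty p_j$ are probabilities of disjoint events. These channels therefore contribute at most $e^{-b_n/h}\to0$.

Let $J$ be the set of channels with $s_j^2>h^2$. For $j\in J$, (8) gives $c_j>0$ and $(1-h^2)s_j^2\le2c_js^2$. Let
$$B_j=\{b_n<R_j<b_n+h,\ \max_{k\ne j}|R_k|\le b_n\}.$$
By (9),
$$P(\delta=j)\le\frac{2s_j^2}{b_n}\,p_j(b_n+h)\le\frac{2s_j^2}{b_nh}P(B_j)\le\frac{4s^2}{b_nh(1-h^2)}\,c_jP(B_j).$$

Now condition on $\tilde W$, and put $z_j=(\tilde W_j-b_n)/c_j$ for $j\in J$. The event $B_j$ requires $z_j-h/c_j<\bar X<z_j$, and also $z_k\le\bar X$ for every other $k\in J$. It is thus possible for at most one $j\in J$, the one with the strictly largest $z_j$. The density of $\bar X$ is at most $1/(s\sqrt{2\pi})$, so
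$$\sum_{j\in J}c_jP(B_j)\le\frac h{s\sqrt{2\pi}} .$$
Hence $\mathrm{FPP}^*\le4/(b\sqrt{2\pi})+o(1)=2/\sqrt{\pi\kappa}+o(1)$.

*Step 3: the lower bound.* Let $\delta_n$ have power tending to one at every $t>b$. Fix $r\in(0,1)$, $k>0$ and $0<b'<b<b''$. Starting from (1) with $\theta=0$, alter each channel independently with probability $\eta=k/n$, replacing it by $rZ+\sqrt{1-r^2}\,Z_j$. This is a mixture of null models with unit variances.

Given $Z=z$, the variable $Y_j=X_j-\sqrt\rho Z$ has the $N(0,\sigma^2)$ density $f$ in an unaltered channel. In an altered channel it has the $N((r-\sqrt\rho)z,1-r^2)$ density $q$, which is bounded uniformly in $n$ and $z$. Put
$$\bar q=\int_{|y|>b'}q,\qquad g=\frac{(1-\eta)f+\eta q\,1_{[-b',b']}}{1-\eta\bar q}.$$
Then, uniformly in $z$,
$$\int\frac{(g-f)^2}f\le\Big(\frac\eta{1-\eta}\Big)^2\int_{-b'}^{b'}\frac{q^2}f\le n^{-2+(b'/b)^2+o(1)}=o(1/n).\tag{10}$$

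Count only the false positives in which the named channel $i$ is altered, $b<|Y_i|<b''$, and every other altered channel has $|Y_j|\le b'$. This gives
$$\mathrm{FPP}^*(\delta_n)\ge k\,E\Big[(1-\eta\bar q)^{n-1}\,\frac1n\sum_i\int_{b<|y_i|<b''}1\{\delta_n=i\}\,q(y_i)\prod_{j\ne i}g(y_j)\,dy\Big].\tag{11}$$
By (10) and Fact 7.5, replacing $g$ by $f$ changes the right side by $o(1)$.

After this replacement, the indicator can be removed at a further cost of $o(1)$. To see this, let $\omega$ be the uniform density on $\{b<|y|<b''\}$, and draw the signal $\theta_i$ from $\omega$. The probability of not naming channel $i$, averaged over $i$, tends to zero by dominated convergence. The law of $Y_i=\theta_i+\sigma Z_i$ tends to $\omega$ in total variation, and $q$ is at most a constant multiple of $\omega$ on the range of integration.

Let $n\to\infty$ in (11), and then let $b'\uparrow b$ and $b''\to\infty$. We obtain
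$$\alpha^*\ge E\big[H(Z)e^{-H(Z)}\big],\qquad H(z)=k\,P\big(|N(-(1-r)z,\,1-r^2)|>b\big).$$
Finally let $r\to1$, choosing $k$ so that $H(0)=\mu$. Since $\bar\Phi(x)\sim\phi(x)/x$ and $(1-r)/(1-r^2)\to1/2$, we have $H(z)\to\mu\cosh(bz/2)$. Bounded convergence gives the stated lower bound.

*Step 4: large $\kappa$.* Substitute $y=z\sqrt{\kappa/2}$. For fixed $\mu$, the expectation in the lower bound, multiplied by $\sqrt\kappa$, converges to
$$\frac2{\sqrt\pi}\int_0^\infty\mu\cosh y\;e^{-\mu\cosh y}\,dy\ \ge\ \frac2{\sqrt\pi}\int_0^\infty\mu\sinh y\;e^{-\mu\cosh y}\,dy=\frac{2e^{-\mu}}{\sqrt\pi}.$$
Let $\mu\to0$. ∎

**Remark 5.3.** In this regime, keeping the known-covariance threshold at a small worst-case level $\alpha$ requires $\kappa$ to be about $4/(\pi\alpha^2)$, and this also suffices. The reason is visible in (8). A unit-variance channel with a large residual must be negatively correlated, in that residual, with the common factor. It can therefore be the only outlier only for a narrow range of values of that factor.

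## 6 Conclusions

The power gained from a common correlation $\rho$ can be kept only in part when the error guarantee has to hold for every correlation matrix. For fixed $\rho$ and levels that are not polynomially small in $n$, all of it can be kept to first order. At the level $n^{-\gamma}$ with $\gamma>0$, all of it can be kept exactly when $\rho(1+\gamma)\le1/2$. Under strong dependence, the term $\log(1/\alpha)$ receives no discount at all. The lower bounds apply to every procedure, Bayesian or not, so they cannot be avoided by a different choice of prior.

Two refinements are left open. For $\rho<1/2$ we have found the threshold only to first order, and the procedure $\delta_a$ is an asymptotic construction that has not been tuned for moderate $n$. In Theorem 5.2, the exact value of $\alpha^*$ at finite $\kappa$ is not determined. Note also that the FPP here is computed under the global null model, as in [6], and that power means naming the correct channel.

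## 7 Appendix

### 7.1 Standard Facts

Below, $\xi$ is a standard normal vector of any dimension, and $C$ is an absolute constant.

**Fact 7.1.** On $[0,\infty)$ the function $e^{x^2/2}\bar\Phi(x)$ is decreasing. In particular, $2\bar\Phi(x)\le e^{-x^2/2}$.

**Fact 7.2** (Anderson [2]). Let $W$ be a centered, possibly singular, normal vector, let $K$ be a symmetric convex set, and let $c$ be a vector. Then $P(W+xc\in K)$ is even in $x$ and nonincreasing in $|x|$.

**Fact 7.3** (Laurent and Massart [11]). For $c_k\ge0$ and $x>0$, let $Q=\sum_kc_k(\xi_k^2-1)$. Then
$$P(Q<-2\|c\|_2\sqrt x)\le e^{-x},\qquad P(Q>2\|c\|_2\sqrt x+2\|c\|_\infty x)\le e^{-x}.$$

**Fact 7.4** (Gaussian concentration; see [12]). For locally Lipschitz $F$ of polynomial growth and $p\ge2$,
$$\mathrm{Var}\,F(\xi)\le E|\nabla F(\xi)|^2,\qquad\|F(\xi)-EF(\xi)\|_p\le C\sqrt p\,\big\||\nabla F(\xi)|\big\|_p .$$
If $F$ is $K$-Lipschitz, then $P(|F(\xi)-EF(\xi)|>Kx)\le2e^{-x^2/2}$.

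**Fact 7.5.** For probability densities $f$ and $g$, the squared total variation distance between $f^{\otimes k}$ and $g^{\otimes k}$ is at most $k\int(\sqrt f-\sqrt g)^2$, and hence at most $k\int(f-g)^2/f$.

### 7.2 Lemmas for Theorem 4.2

We use the notation from Step 1 of the proof of Theorem 4.2, with $n$ large. The first lemma uses the familiar device of applying Gaussian concentration to a function and then to its gradient. The second is an instance of the fibering method for distributions of Gaussian functionals [7].

**Lemma 7.6.** *Outside a negligible event, $\mathcal F$ implies $\Gamma\le\ell^3\max(\varepsilon,V)$.*

*Proof.* We first show that, outside a negligible event,
$$\Lambda\le2V.\tag{12}$$
Assume $\Lambda>0$. Put $c_k=\lambda_{m+1}^2/\Lambda$ for $k\le m$ and $c_k=\lambda_k^2/\Lambda$ for $k>m$. Since $\lambda_{m+1}\le\Lambda$, we have $V\ge\sum_kc_k\xi_k^2$. Also $\sum_kc_k\ge\Lambda$. The largest coefficient occurs at least $m$ times, so $\|c\|_2^2\le(\sum_kc_k)^2/m$. Fact 7.3 with $x=m/16$ gives (12).

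Next let $q=e^{-\sigma^2/2}$ and
$$\psi(x)=\cos x-q+\frac q2(x^2-\sigma^2).$$
This function is even, with $|\psi''|\le2$. The function $v\mapsto e^{-v/2}$ has second derivative at least $e^{-2}/4$ on $[0,4]$, and $v_j\le4$. Hence
$$E\psi(W_j)=e^{-v_j/2}-q+\frac q2(v_j-\sigma^2)\ge\frac{(v_j-\sigma^2)^2}{60}.$$
Define
$$F=\frac1n\sum_j\psi(W_j),\qquad G=\frac1n\sum_j\mu_j\psi'(W_j).$$
Then $EF\ge\Gamma/60$. On $\mathcal F$, Taylor's formula gives
$$F+G-U\le\frac1n\sum_j\psi(R_j)=T-q+\frac q2(S-\sigma^2)\le2\varepsilon .\tag{13}$$

Write $\tilde\xi$ and $\tilde r_j$ for the parts of $\xi$ and $r_j$ with indices $k>m$. Given $\xi_1,\dots,\xi_m$, the variable $G$ is an odd function of $\tilde\xi$. Its derivative in a unit direction $y$ has absolute value
$$\Big|\frac1n\sum_j\mu_j\psi''(W_j)\langle\tilde r_j,y\rangle\Big|\le2\sqrt{U\lambda_{m+1}}\le U+\Lambda .$$
By Fact 7.4, $|G|\le\ell(U+\Lambda)$ outside a negligible event.

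The variable $F$ is an even function of $\tilde\xi$, so $E\nabla F=0$. Its Hessian satisfies
$$\|\nabla^2F\|_{\rm HS}^2=\frac1{n^2}\sum_{j,j'}\psi''(W_j)\psi''(W_{j'})\langle\tilde r_j,\tilde r_{j'}\rangle^2\le\frac4{n^2}\sum_{j,j'}\langle\tilde r_j,\tilde r_{j'}\rangle^2=4\Lambda^2 .$$
The variance bound in Fact 7.4, applied to each coordinate of $\nabla F$, gives $E|\nabla F|^2\le4\Lambda^2$. Also $|\nabla F|$ is $2\Lambda$-Lipschitz. Applying the moment bound in Fact 7.4 first to $|\nabla F|$ and then to $F$ yields $\|F-EF\|_p\le Cp\Lambda$. By Markov's inequality with $p=\ell^2$, we have $|F-EF|\le C\ell^2\Lambda$ outside an event of probability $e^{-\ell^2}$.

Combining these estimates with (12), (13) and $U\le V$ gives $\Gamma\le C\ell^2(\varepsilon+V)$ on $\mathcal F$, outside a negligible event. The lemma follows. ∎

**Lemma 7.7.** *Inequality (6) holds uniformly in $j$, $a\ge1$ and $d\ge\varepsilon$.*

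*Proof.* Let $\mathcal E\subset\mathbb R^n$ be the set of values of $\xi$ that describes the event in (6). For $0\le s\le1/m$, let $\xi^s$ have coordinates $e^{sw_k}\xi_k$. Since $(1-e^{-2x})/2\ge x-x^2$ for $x\ge0$, the density of $\xi^s$ relative to that of $\xi$, at a point $y$, is at least
$$\exp\Big\{s\sum_kw_k(y_k^2-1)-s^2\sum_kw_k^2y_k^2\Big\}.$$
This is at least $e^{-3}$ on the set
$$\mathcal G=\Big\{y:\ \sum_kw_k(y_k^2-1)\ge-2m,\quad\sum_kw_k^2y_k^2\le5m\Big\}.$$
We have $0\le w_k\le1$ and $\sum_kw_k^2\le2m$. By Fact 7.3 with $x=m/2$, the event $\{\xi\notin\mathcal G\}$ is negligible. Averaging over $s$,
$$P(\xi\in\mathcal E\cap\mathcal G)\le e^3m\,E\int_0^{1/m}1\{\xi^s\in\mathcal E\}\,ds .\tag{14}$$

Along each path,
$$\frac{d}{ds}S(\xi^s)=2V(\xi^s)\ge0 .$$
On $\mathcal E$ this derivative exceeds $2d$, while $S$ lies in an interval of length $2\varepsilon$. The integral in (14) is therefore at most $\varepsilon/d$. It vanishes unless $|\langle u_j,\xi^s\rangle|>a$ for some $s\le1/m$.

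Let $N_s$ be the derivative of $\langle u_j,\xi^s\rangle$ in $s$. It is centered normal with standard deviation at most $e^{1/m}\le2$. For $\bar N=m\int_0^{1/m}|N_s|\,ds$, Jensen's inequality gives $Ee^{\bar N^2/16}\le\sqrt2$. Thus
$$P\Big(\sup_{s\le1/m}|\langle u_j,\xi^s\rangle|>a\Big)\le P(|X_j|>a-1)+P(\bar N>m)\le e^{-(a-1)^2/2}+\sqrt2\,e^{-m^2/16}.$$
The last term is negligible and $\varepsilon/d\le1$. Substitution in (14) proves (6). ∎
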